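\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\BP}{\mathit{BP}}
\newcommand{\ah}{\widehat\alpha}
\newcommand{\gh}{\widehat\gamma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Self-Stability and the Universality of the Bipartisan Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brandt and Harrenstein showed that the self-stable choice functions are those that satisfy two consistency conditions, $\ah$ and $\gh$. For finite universes, we strengthen this to a representation theorem. A choice function is self-stable if and only if it is the bipartisan set of \emph{three voters} in the presence of a fixed set of background alternatives, which are always feasible and are deleted from the outcome. Two voters do not suffice, and for $n$ alternatives the worst-case size of a smallest background is $2^{\Theta(n)}$. Again for finite universes, we show that a choice function satisfies $\ah$ if and only if it returns the supports of the unique maximal lotteries of a continuous, skew-symmetric, concave-convex function. It is self-stable if and only if this function can be taken to be smooth, or even polynomial.
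\end{abstract}

\noindent\textbf{Keywords: }Choice Theory, Stability, Bipartisan Set, Majority Rule, Maximal Lotteries\\
\noindent\textbf{JEL Classification Codes: }C72, D01, D71

\section{Introduction}

A class of choice functions can be described by consistency conditions, which say how choices from different menus hang together, or by a procedure that produces these choices. The classical results of choice theory link the two. Sen's conditions $\alpha$ and $\gamma$ hold precisely when choices maximize a binary relation \cite{Sen71}. On a finite universe, path independence holds precisely when the chosen alternatives are the favorites of the members of some committee \cite{AM81}. Such a result shows that the conditions capture everything the procedure implies about observed choice.

In social choice, these conditions exclude majority rule. Three friends who rank three restaurants in cyclically shifted orders will reject each restaurant in some pairwise vote. Brandt and Harrenstein \cite{BH11} therefore proposed the conditions $\ah$ and $\gh$, which refer to the choice set as a whole. They proved that $\ah$ characterizes rationalizability by a relation on sets. Their main theorem is that $\ah$ and $\gh$ together characterize \emph{self-stability}, a notion that originates in Dutta's work on covering sets \cite{Dut88}. Self-stability is compatible with majority rule. It is satisfied by the top cycle, the minimal covering set, and the \emph{bipartisan set}, i.e., the support of the optimal strategy in the zero-sum game defined by the majority relation \cite{LLL93}.

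Being self-stable is a fixed-point property, so the theorem provides no procedure that produces the self-stable choice functions. The closest result we know of is due to Brandt, Brill, Seedig, and Suksompong \cite{BBSS18}. They showed that every self-stable choice function is generated by a unique choice function that discards at most one alternative, and characterized the admissible generators by conditions on their minimal stable sets. Recently, Brandt \cite{Bra26} proved that the bipartisan set is the unique most discriminating self-stable tournament solution. The bipartisan set thus appears to be a very special member of the class. Its stability rests on the linear structure of a matrix game, of which there is no trace in $\ah$ and $\gh$.

In this paper, we show that on a finite universe \emph{every} self-stable choice function is a bipartisan set of which only a part is observed. Given such a function $S$, we construct a set $H$ of background alternatives and three linear orders such that
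\[
S(A)=\BP(A\cup H)\setminus H\qquad\text{for all feasible sets }A.
\]
Conversely, every choice function of this form is self-stable (Theorem~\ref{thm:main}). The bipartisan set therefore does for self-stability what committees do for path independence. The number of voters cannot be reduced. For $n$ alternatives, $2^{O(n)}$ background alternatives always suffice and $\Omega(2^n/n)$ are sometimes necessary. For comparison, McGarvey's theorem \cite{McG53} lets majority rule reproduce arbitrary choices from \emph{pairs}, and needs an unbounded number of voters to do so \cite{Ste59}.

Our second result dispenses with the background and rationalizes choice by possibly intransitive preferences over lotteries. On a finite universe, $\ah$ holds precisely when the choice sets are the supports of the unique maximal lotteries of a continuous, skew-symmetric, concave-convex function. Adding $\gh$ amounts to requiring that this function can be taken to be smooth (Theorem~\ref{thm:lottery}).

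\section{Preliminaries}

Let $U$ be a finite universe of $n$ alternatives (see Remark~\ref{rem:infinite} for infinite universes). Its non-empty subsets are called \emph{feasible}. A \emph{choice function} $S$ on $U$ assigns to each feasible set $A$ a non-empty subset $S(A)\subseteq A$. The two consistency conditions require that, for all feasible sets $A$ and $B$,
\begin{gather}
S(A)\subseteq B\subseteq A\quad\text{implies}\quad S(B)=S(A),\tag{$\ah$}\\
S(A)=S(B)\quad\text{implies}\quad S(A\cup B)=S(A).\tag{$\gh$}
\end{gather}
$S$ is \emph{set-rationalizable} if there is a relation on feasible sets under which, for every $A$, the set $S(A)$ is the only maximal element among the non-empty subsets of $A$. A feasible set $X$ is \emph{$S$-stable} in $A$ if $X=\{a\in A: a\in S(X\cup\{a\})\}$. Finally, $S$ is \emph{self-stable} if $S(A)$ is always the unique inclusion-minimal $S$-stable set in $A$.

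\begin{theorem}[Brandt and Harrenstein \cite{BH11}]\label{thm:BH}
Set-rationalizability is equivalent to $\ah$, and self-stability is equivalent to the conjunction of $\ah$ and $\gh$.
\end{theorem}

A \emph{profile} is a list of linear orders, one per voter, on a finite set of alternatives. Unless stated otherwise, the number of voters is odd. The \emph{majority matrix} $M$ has $M(a,b)=1$ if a majority prefers $a$ to $b$, $M(a,b)=-1$ if a majority prefers $b$ to $a$, and a zero diagonal. We write $\Delta(B)$ for the set of lotteries whose support is contained in $B$.

\begin{theorem}[Laffond, Laslier, and Le Breton \cite{LLL93}; Fisher and Ryan \cite{FR95}]\label{thm:LLL}
For every non-empty set $B$ of alternatives there is exactly one $p\in\Delta(B)$ with $(Mp)(b)\le0$ for all $b\in B$. For $b\in B$, the inequality is strict if and only if $p(b)=0$.
\end{theorem}

The support of this lottery is the \emph{bipartisan set} $\BP(B)$. For a fixed profile, $\BP$ is a self-stable choice function \cite{BH11}.

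For a vector, $\|\cdot\|$ denotes the maximum norm, and for a matrix the corresponding operator norm, i.e., the largest absolute row sum. The all-ones vector is denoted by $\one$. All constants in asymptotic notation are absolute.

\section{Bipartisan Representations}

Suppose that some alternatives are always available, while an observer only varies and records the remaining ones.

\begin{definition}
Let $H$ be a finite set disjoint from $U$ and $T$ a choice function on $U\cup H$. A choice function $S$ on $U$ is a \emph{minor} of $T$ with \emph{background} $H$ if
\[
S(A)=T(A\cup H)\cap U\qquad\text{for all feasible }A\subseteq U.
\]
If $T$ is the bipartisan set of a profile, this profile is called a \emph{bipartisan representation} of $S$.
\end{definition}

\begin{example}
The bipartisan set of an odd number of voters never has exactly two elements. Still, the choice function on $U=\{a,b\}$ with $S(U)=U$ has a bipartisan representation. Let $H=\{g,h\}$ and consider the profile on the left, in which each column is one voter's ranking.
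\[
\begin{array}{ccc}
a&b&h\\ b&g&a\\ g&h&b\\ h&a&g
\end{array}
\qquad\qquad
\begin{array}{ll}
A&\BP(A\cup H)\\\midrule
\{a\}&\{a,g,h\}\\
\{b\}&\{b\}\\
\{a,b\}&\{a,b,h\}
\end{array}
\]
\end{example}

Passing to a minor preserves self-stability.

\begin{lemma}\label{lem:minor}
Every minor of a self-stable choice function is self-stable.
\end{lemma}

\begin{proof}
Let $S$ be a minor of a self-stable $T$. We verify $\ah$ and $\gh$. If $S(A)\subseteq B\subseteq A$, then $T(A\cup H)\subseteq B\cup H\subseteq A\cup H$. Hence $T(B\cup H)=T(A\cup H)$ and $S(B)=S(A)$. If $S(A)=S(B)=X$, the same argument gives $T(A\cup H)=T(X\cup H)=T(B\cup H)$. Since $T$ satisfies $\gh$, it follows that $S(A\cup B)=X$.
\end{proof}

We now turn to constructing representations. For a set $X$ in the range of $S$, let
\[
V(X)=\{a\in U\setminus X: a\in S(X\cup\{a\})\}.
\]
The following lemma is all that we use about $S$. It is the choice-theoretic form of the fact that a nondegenerate violator space partitions the hypercube into intervals \cite{BG11}.

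\begin{lemma}\label{lem:sep}
Let $S$ be self-stable. Then $A\cap V(S(A))=\emptyset$ for every feasible set $A$. Moreover, for any two distinct sets $X,Y$ in the range of $S$, either $V(X)\cap Y$ or $V(Y)\cap X$ is non-empty.
\end{lemma}

\begin{proof}
By $\ah$, we have $S(S(A)\cup\{a\})=S(A)$ for all $a\in A$. This proves the first claim and shows that $S(X)=X$ for all $X$ in the range. Suppose that $V(X)\cap Y=\emptyset$. For each $a\in Y$ we then have $S(X\cup\{a\})\subseteq X$, and so $S(X\cup\{a\})=S(X)=X$ by $\ah$. Now $\gh$ yields $S(X\cup Y)=X$. If $V(Y)\cap X$ is empty too, then also $S(X\cup Y)=Y$, and hence $X=Y$.
\end{proof}

The construction has two stages. We first encode $S$ in a game with real payoffs, and then let three voters approximate this game. The games in question are linear complementarity problems with a skew-symmetric matrix \cite{CPS92}.

\begin{definition}
An \emph{affine game} $(K,q)$ on a finite set $W$ consists of a skew-symmetric matrix $K\in\RR^{W\times W}$ and a vector $q\in\RR^W$. The \emph{payoff} of $x\in W$ against $z\in\RR^W$ is $(Kz+q)(x)$. A vector $z\ge0$ with support $Z\subseteq B$ is an \emph{equilibrium in $B\subseteq W$} if the payoffs against $z$ are zero on $Z$ and non-positive on $B$.

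A set $Z$ is \emph{$\eps$-robust in $B$} if every affine game whose entries differ from those of $(K,q)$ by at most $\eps$ has an equilibrium $z$ in $B$ with support $Z$ and $\one\cdot z\le1/\eps$.
\end{definition}

We call a matrix on $W$ a \emph{biclique matrix} if there are a partition of $W$ into possibly empty sets $P_1,Q_1,\dots,P_r,Q_r$ and weights $w_j\in[0,1]$ such that the matrix equals $w_j$ on $P_j\times Q_j$, equals $-w_j$ on $Q_j\times P_j$, and vanishes elsewhere. To obtain such matrices we subdivide edges. Subdividing edges and decomposing a digraph into stars are familiar ways of keeping the number of voters small in hardness proofs \cite{DKNS01,BBG19}. Here the subdivision also has to preserve equilibria.

\begin{lemma}\label{lem:game}
Let $S$ be self-stable. There are an affine game $(K,q)$ on a set $W\supseteq U$ and a number $\eps\in(0,1]$, with $|W|$ and $1/\eps$ bounded by $2^{O(n)}$, such that
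\begin{itemize}
\item[(i)] $K$ is the sum of two biclique matrices and $\|q\|\le1/\eps$, and
\item[(ii)] for every feasible $A\subseteq U$, some $Z$ with $Z\cap U=S(A)$ is $\eps$-robust in $A\cup(W\setminus U)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A first game.} By Lemma~\ref{lem:sep}, we can orient each pair of distinct sets in the range of $S$ in exactly one direction, written $X\rhd Y$, such that $X\rhd Y$ implies $V(X)\cap Y\neq\emptyset$. Let $W_0$ consist of $U$ and a new element $(X,a)$ for each $X$ in the range of $S$ and each $a\in X$. Put
\begin{align*}
K_0(a,(X,a))&=1,\\
K_0(b,(X,a))&=2n+2&&\text{if }b\in V(X),\\
K_0((X,a),(Y,b))&=2&&\text{if }X\rhd Y.
\end{align*}
The transposed entries are given by skew-symmetry, and all other entries are zero. Let $q_0$ be $-1$ on $U$ and $1$ on $W_0\setminus U$.

Fix a feasible set $A$ and let $X=S(A)$. Let $z_0$ be the indicator vector of $Z_0=X\cup\{(X,a):a\in X\}$. Against $z_0$, every element of $Z_0$ has payoff $0$. Every element of $A\setminus X$ has payoff $-1$, because $A\cap V(X)=\emptyset$. For $Y\ne X$, the payoff of $(Y,b)$ is at most $1-2|X|\le-1$ if $X\rhd Y$. If instead $Y\rhd X$, then $X$ meets $V(Y)$ and the payoff is at most $1-(2n+2)+2|X|\le-1$. Note also that the restriction of $K_0$ to $Z_0\times Z_0$ is a signed permutation matrix.

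\emph{Subdivision.} Let $E$ contain a new element $uv$ for each ordered pair $(u,v)$ with $K_0(u,v)\neq0$. Let $W=W_0\cup E$ and $D=2n+3$. For $uv\in E$ put
\[
K(u,uv)=1,\qquad K(uv,u)=-1,\qquad K(uv,vu)=\frac1{K_0(v,u)},\qquad q(uv)=-\frac D{K_0(v,u)}.
\]
All other entries of $K$ are zero, and $q(u)=q_0(u)-D\,|\{v:uv\in E\}|$ for $u\in W_0$. The entries between $W_0$ and $E$ form disjoint stars. Those within $E$ form a matching with weights at most $1$. Thus $K$ is the sum of two biclique matrices.

Extend $z_0$ to a vector $z$ on $W$ by letting $z(uv)=D+K_0(u,v)z_0(v)$, which lies in $[1,2D]$. The support of $z$ is $Z=Z_0\cup E$, and
\begin{align*}
(Kz+q)(uv)&=-z_0(u)+\frac{z(vu)-D}{K_0(v,u)}=0,\\
(Kz+q)(u)&=q_0(u)+\sum_{v:\,uv\in E}(z(uv)-D)=(K_0z_0+q_0)(u).
\end{align*}
Hence $z$ is an equilibrium in $B=A\cup(W\setminus U)$. It is at least $1$ on $Z$, and the payoffs on $B\setminus Z$ are at most $-1$.

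Let $K_Z$ be the restriction of $K$ to $Z\times Z$. Consider the system $K_Zy=f$, where $y$ is extended by zero outside $Z$. The row of $vu\in E$ says that
\[
y(uv)=K_0(u,v)\bigl(y(v)+f(vu)\bigr).
\]
After this substitution, the row of $u\in Z_0$ reads
\[
\sum_{v\in Z_0}K_0(u,v)y(v)=f(u)-\sum_{v:\,uv\in E}K_0(u,v)f(vu).
\]
The matrix on the left is a signed permutation matrix, so $K_Z$ is invertible. If $f$ is a standard basis vector, then $|y|\le D-1$ on $Z_0$ and $|y|\le D^2$ on $E$.

\emph{Robustness.} Let $C=D^2|W|$ and $\eps=1/(4C^3)$. Neither depends on $A$, and $|W|\le(n+n2^n)^2$ gives the size bounds. We have
\[
\|K_Z^{-1}\|\le C,\qquad \|q\|\le C,\qquad \one\cdot z+|W|\le C.
\]
Let $(K',q')$ be an affine game within $\eps$ of $(K,q)$. Then $\|K'-K\|\le\eps C$ and $\|K'\|\le2|W|\le C$. Since $\eps C^2\le1/2$, the matrix $K'_Z$ has an inverse of norm at most $2C$. The vector $e=(K'-K)z+q'-q$ satisfies $\|e\|\le\eps C$.

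Let $z'$ equal $z-(K'_Z)^{-1}(e|_Z)$ on $Z$ and vanish elsewhere. Then $K'z'+q'$ vanishes on $Z$, and
\[
\|z'-z\|\le2\eps C^2<1,\qquad \|(K'z'+q')-(Kz+q)\|\le\eps C+2\eps C^3<1.
\]
So $z'$ is an equilibrium of $(K',q')$ in $B$ with support $Z$, and $\one\cdot z'\le C\le1/\eps$.
\end{proof}

The second stage is built from one family of profiles. For odd $N$, the \emph{cyclic profile} on $\{1,\dots,N\}$ consists of the following three orders, each listed from best to worst:
\begin{itemize}
\item the \emph{natural order} $1,2,\dots,N$;
\item the odd numbers in decreasing order, followed by the even numbers in decreasing order;
\item the even numbers in decreasing order, followed by the odd numbers in decreasing order.
\end{itemize}
No pair is ranked unanimously, and the majority matrix is $M_N(i,j)=(-1)^{i+j}\sgn(i-j)$. Call a vector \emph{balanced} if its entries sum to zero. For balanced $f\in\RR^N$, let $f^*$ be the vector obtained from $i\mapsto\sum_j\sgn(i-j)f(j)$ by subtracting its mean. Clearly $\|f^*\|\le2N\|f\|$, and for balanced $e$,
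\begin{equation}\label{eq:form}
e\cdot f^*=\sum_{i>j}\bigl(e(i)f(j)-e(j)f(i)\bigr).
\end{equation}

\begin{lemma}\label{lem:cyclic}
For odd $N$, we have $M_N\one=0$, and $M_Nf^*=f$ for every balanced $f$.
\end{lemma}

\begin{proof}
For every vector $d$ and every $i<N$,
\[
(M_Nd)(i)+(M_Nd)(i+1)=d(i+1)-d(i).
\]
As $N$ is odd, a balanced vector in which any two consecutive entries sum to zero must vanish. This applies to $M_N\one$, which is balanced by skew-symmetry. Consequently, $M_Nd$ is balanced for every $d$. Since $f^*(i+1)-f^*(i)=f(i)+f(i+1)$, the same observation applies to $M_Nf^*-f$.
\end{proof}

The important feature of \eqref{eq:form} is that it can be of order $N^2$. Suppose one voter ranks two extra alternatives in the midst of a large cyclic profile. Giving probability to one of them shifts the probabilities within the cyclic profile, and this affects the payoff of the other far more than their direct majority comparison does. In this way, one voter can implement a biclique matrix. Two voters take care of $K$, and the third takes care of $q$. We nest the cyclic profiles using the standard product construction for tournaments; products with cyclic components also appear in \cite{Bra26}.

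\begin{lemma}\label{lem:three}
Let $(K,q)$ be an affine game on a non-empty set $W$ and $\eps\in(0,1]$. Suppose that $K=K_1+K_2$ for biclique matrices $K_1,K_2$ and that $\|q\|\le1/\eps$. Then there are a set $\Gamma$ of $O(|W|^2/\eps^3)$ new alternatives and a three-voter profile on $W\cup\Gamma$, with no unanimously ranked pair, such that
\[
\BP(B\cup\Gamma)=Z\cup\Gamma\qquad\text{whenever $Z$ is $\eps$-robust in $B\subseteq W$.}
\]
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $r=3(2|W|+1)$. By removing and adding empty pairs, we may assume that $K_i$ is given by sets $P_{ij},Q_{ij}$ and weights $w_{ij}$ for $j=1,\dots,r$, where both sets are empty unless $r/3<j\le2r/3$. Let $\eta=\eps/(1000r)$, let $m$ be the least odd integer with $m\ge1/(\eta\eps)$, and put
\[
t=20m/\eps,\qquad \tau=4t^2/3.
\]
Then $3\le r\le m\le t$. Choose odd positive integers $k_{ij}$ with $|k_{ij}-t\sqrt{w_{ij}}|\le1$. They satisfy $k_{ij}\le2t$ and $|k_{ij}^2-t^2w_{ij}|\le3t$.

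\emph{The profile on $\Gamma$.} The set $\Gamma$ is divided into three \emph{sectors} $\Gamma_1,\Gamma_2,\Gamma_3$. For $i\in\{1,2\}$, sector $\Gamma_i$ is divided into $r$ \emph{modules} $\Gamma_{i1},\dots,\Gamma_{ir}$, and $\Gamma_{ij}$ is divided into $3k_{ij}$ singletons. Sector $\Gamma_3$ is divided into $m$ singletons. Thus $|\Gamma|\le12rt+m=O(|W|^2/\eps^3)$. We refer to $\Gamma$, the sectors, and the modules as \emph{blocks}, and to the sets into which a block is divided as its \emph{parts}. Every block has an odd number $N\le6t$ of parts, numbered $1,\dots,N$.

Every voter ranks each block contiguously within $\Gamma$. Voter $i\in\{1,2,3\}$ ranks the sectors in the order $\Gamma_{i-1},\Gamma_i,\Gamma_{i+1}$, with indices modulo $3$. The parts of $\Gamma_i$, and those of each module in $\Gamma_i$, are ranked as in the cyclic profile, with voter $i$ holding the natural order. In every block, including $\Gamma$, the majority comparisons between parts are then given by $M_N$.

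Let $\pi\in\Delta(\Gamma)$ divide the probability of each block equally among its parts. Every block $\nu$ has $\pi(\nu)\ge1/(3r)$. Write $M$ for the majority matrix of the profile under construction. From $M_N\one=0$ we obtain, by induction from smaller to larger blocks,
\begin{equation}\label{eq:pi}
\sum_{h\in\nu}M(g,h)\pi(h)=0\qquad\text{for every block $\nu$ and all $g\in\nu$.}
\end{equation}

\emph{Inserting $W$.} Voter $i$ places all of $W$ below $\Gamma_{i-1}$ and above $\Gamma_{i+1}$. The other two voters rank $\Gamma_i$ first and last, respectively. Hence voter $i$ decides all majority comparisons between $W$ and $\Gamma_i$. For $x\in W$, let $c_x\in\{-1,1\}^\Gamma$ be given by $c_x(g)=M(x,g)$, and let $\sigma_i(x)$ be the average of $c_x$ on $\Gamma_i$. All averages are taken with respect to $\pi$.

Voter $i\in\{1,2\}$ inserts $Q_{ij}$ after the first $k_{ij}$ alternatives of $\Gamma_{ij}$, and $P_{ij}$ after the first $2k_{ij}$. Within each of these sets, voter 1 follows some fixed linear order of $W$ and voter 2 follows its reverse. As only the middle third of the modules is used, $|\sigma_1(x)|,|\sigma_2(x)|\le1/3$. Also $|3\eta q(x)|\le1/3$. Voter 3 can give $\sigma_3(x)$ any of the values $-1,-1+2/m,\dots,1$, and inserts each $x$ such that
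\begin{equation}\label{eq:tune}
|\sigma_1(x)+\sigma_2(x)+\sigma_3(x)-3\eta q(x)|\le1/m.
\end{equation}
Voter 3 orders alternatives inserted at the same place arbitrarily. This completes the profile. For $\tilde q(x)=c_x\cdot\pi$, inequality \eqref{eq:tune} gives
\begin{equation}\label{eq:q}
\|\tilde q-\eta q\|\le\eta\eps.
\end{equation}

\emph{The response of $\Gamma$.} Let $x\in W$ and let $\nu$ be a block with $N$ parts. Define $f_x^\nu(\ell)$ as the average of $c_x$ on part $\ell$ minus its average on $\nu$. This vector is balanced and has norm at most $2$. Define $d_x^\nu\in\RR^\Gamma$ to be zero outside $\nu$ and
\[
d_x^\nu(g)=(f_x^\nu)^*(\ell)\,\frac{N\pi(g)}{\pi(\nu)}\qquad\text{for $g$ in part $\ell$ of $\nu$.}
\]
The entries of $d_x^\nu$ in part $\ell$ sum to $(f_x^\nu)^*(\ell)$.

An alternative $g\in\Gamma\setminus\nu$ compares in the same way with all members of $\nu$, so $(Md_x^\nu)(g)=0$. If $g$ lies in part $\ell$ of $\nu$, its own part contributes nothing to $(Md_x^\nu)(g)$. This is trivial for a singleton and follows from \eqref{eq:pi} otherwise. Lemma~\ref{lem:cyclic} thus gives $(Md_x^\nu)(g)=f_x^\nu(\ell)$. Let $d_x=\sum_\nu d_x^\nu$. The sum over the blocks containing $g$ telescopes, and we obtain
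\begin{equation}\label{eq:response}
(Md_x)(g)=c_x(g)-\tilde q(x)\qquad\text{for all }g\in\Gamma.
\end{equation}
Each $g$ lies in at most three blocks, and $|d_x^\nu(g)|\le4N^2\pi(g)/\pi(\nu)$. Therefore
\begin{equation}\label{eq:size}
|d_x(g)|\le3\cdot4(6t)^2\cdot3r\,\pi(g)=1296\,rt^2\pi(g).
\end{equation}

\emph{The induced game on $W$.} For $x,y\in W$ let
\[
\tilde K(x,y)=M(x,y)+c_x\cdot d_y=M(x,y)+\sum_\nu f_x^\nu\cdot(f_y^\nu)^*.
\]
The second equality holds because $(f_y^\nu)^*$ is balanced. By \eqref{eq:form}, $\tilde K$ is skew-symmetric, and $\Gamma$ and the three sectors each contribute at most $4m^2$ in absolute value to an entry.

Now consider a module $\nu=\Gamma_{ij}$. If $x\notin P_{ij}\cup Q_{ij}$, then $c_x$ is constant on $\nu$ and $f_x^\nu=0$. Otherwise $f_x^\nu$ is constant on each third of the module, with values
\[
\tfrac23(-1,-1,2)\quad\text{if }x\in P_{ij},\qquad\tfrac23(-2,1,1)\quad\text{if }x\in Q_{ij}.
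\]
By \eqref{eq:form}, the module contributes zero if $x$ and $y$ lie in the same one of these two sets. For $x\in P_{ij}$ and $y\in Q_{ij}$, it contributes $\frac49k_{ij}^2(3-3+3)=\frac43k_{ij}^2$. So the total contribution of the modules of $\Gamma_i$ is within $4t$ of $\tau K_i(x,y)$. Altogether, using $m=\eps t/20$,
\begin{equation}\label{eq:K}
|\tilde K(x,y)-\tau K(x,y)|\le1+16m^2+8t\le\eps\tau.
\end{equation}

\emph{The bipartisan set.} Let $Z$ be $\eps$-robust in $B$. By \eqref{eq:q} and \eqref{eq:K}, the game $(\tilde K/\tau,\tilde q/\eta)$ has an equilibrium in $B$ with support $Z$ and sum at most $1/\eps$. Multiplying it by $\eta/\tau$ gives an equilibrium $z$ of $(\tilde K,\tilde q)$ in $B$ with support $Z$ and
\[
\one\cdot z\le\frac{\eta}{\tau\eps}=\frac3{4000\,rt^2}.
\]
Let $p\in\RR^{W\cup\Gamma}$ equal $z$ on $W$ and $\pi+\sum_xz(x)d_x$ on $\Gamma$. By \eqref{eq:size} and $3\cdot1296<4000$, the vector $p$ is positive on $\Gamma$. For $x\in B$ we have $(Mp)(x)=(\tilde Kz+\tilde q)(x)\le0$. For $g\in\Gamma$, equations \eqref{eq:pi} and \eqref{eq:response} give
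\[
(Mp)(g)=-\sum_xz(x)c_x(g)+\sum_xz(x)\bigl(c_x(g)-\tilde q(x)\bigr)=-z\cdot\tilde q.
\]
This is zero, since $z\cdot(\tilde Kz+\tilde q)=0$ in equilibrium and $z\cdot\tilde Kz=0$ by skew-symmetry. After normalization, $p$ is therefore the lottery of Theorem~\ref{thm:LLL} for $B\cup\Gamma$. Its support is $Z\cup\Gamma$.

\emph{No unanimous pair.} By construction, no pair involving an element of $\Gamma$ is ranked unanimously. Suppose that voters 1 and 2 both prefer $x\in W$ to $y\in W$. They order alternatives inserted at the same place oppositely, so one of them ranks at least a third of a module between $x$ and $y$. Hence $\sigma_1(x)+\sigma_2(x)\ge\sigma_1(y)+\sigma_2(y)+2/(3r)$. By \eqref{eq:tune},
\[
\sigma_3(y)-\sigma_3(x)\ge\frac2{3r}-\frac{6\eta}\eps-\frac2m\ge\frac2{3r}-\frac8{1000r}>0,
\]
and so voter 3 prefers $y$ to $x$.
\end{proof}

Combining the two stages gives our main result.

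\begin{theorem}\label{thm:main}
For a choice function $S$ on a finite universe of $n$ alternatives, the following statements are equivalent.
\begin{itemize}
\item[(i)] $S$ satisfies $\ah$ and $\gh$.
\item[(ii)] $S$ is self-stable.
\item[(iii)] $S$ has a bipartisan representation.
\item[(iv)] $S$ has a bipartisan representation with three voters, at most $2^{O(n)}$ background alternatives, and no unanimously ranked pair.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:BH} gives the equivalence of (i) and (ii). Statement (iv) implies (iii), which implies (ii) by Lemma~\ref{lem:minor}. To derive (iv) from (ii), apply Lemma~\ref{lem:three} to the game of Lemma~\ref{lem:game} and let $H=(W\setminus U)\cup\Gamma$. Then $|H|\le2^{O(n)}$. For each feasible $A\subseteq U$, some $Z$ with $Z\cap U=S(A)$ is $\eps$-robust in $A\cup(W\setminus U)$. Thus $\BP(A\cup H)\cap U=(Z\cup\Gamma)\cap U=S(A)$.
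\end{proof}

Together with Lemma~\ref{lem:minor}, this shows that $\ah$ and $\gh$ imply every property of the bipartisan set that is inherited by minors.

\begin{corollary}
Among choice functions on finite universes, the self-stable ones form the smallest class that contains the bipartisan set of every three-voter profile and is closed under taking minors.
\end{corollary}

An exponentially large background cannot be avoided.

\begin{theorem}\label{thm:lower}
As $n\to\infty$, some self-stable choice functions on $n$ alternatives need $\Omega(2^n/n)$ background alternatives in every bipartisan representation with three voters. Some need $\Omega(2^{n/2})$ in every bipartisan representation with any odd number of voters.
\end{theorem}

\begin{proof}
Fix $a\in U$. For each non-empty $X\subseteq U\setminus\{a\}$, let $S(X)=X$ and let $S(X\cup\{a\})$ be either $X$ or $X\cup\{a\}$. Such a function satisfies $\ah$, since it is idempotent and discards at most one alternative. It satisfies $\gh$, since any two sets with the same choice set are nested. This yields $2^{2^{n-1}-1}$ self-stable choice functions.

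Suppose each has a representation with at most $N$ alternatives in total. Up to renaming the background, there are at most $N(N!)^3\le N^{4N}$ such profiles with three voters, and at most $2^{N^2}$ majority matrices with any odd number of voters. Hence $4N\log_2N\ge2^{n-1}-1$ in the first case and $N^2\ge2^{n-1}-1$ in the second.
\end{proof}

\section{Lottery-Rationalizable Choice}

The bipartisan set is the support of a lottery that is maximal with respect to a skew-symmetric bilinear function \cite{Fis84}. We now relax linearity to concavity, as is done in the theory of the nontransitive consumer \cite{Sha74,Joh01}. This makes background alternatives unnecessary.

\begin{definition}
A \emph{comparison function} is a continuous function $\phi:\Delta(U)\times\Delta(U)\to\RR$ that satisfies $\phi(p,p')=-\phi(p',p)$ and is concave in its first argument. A lottery $p\in\Delta(A)$ is \emph{maximal in $A$} if $\phi(p',p)\le0$ for all $p'\in\Delta(A)$. We say that $\phi$ \emph{lottery-rationalizes} $S$ if every feasible set $A$ has exactly one maximal lottery and its support is $S(A)$.
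\end{definition}

Call $\phi$ \emph{smooth} if it extends to a continuously differentiable function on a neighborhood of its domain, and write $\nabla\phi$ for the gradient in the first argument. By concavity, $p\in\Delta(A)$ is then maximal in $A$ if and only if
\begin{equation}\label{eq:foc}
\nabla\phi(p,p)(a)\le p\cdot\nabla\phi(p,p)\qquad\text{for all }a\in A.
\end{equation}

Smoothness is exactly what separates the two classes of Theorem~\ref{thm:BH}. To obtain a smooth function, we apply a Tikhonov regularization to a bipartisan representation and optimize out its background.

\begin{theorem}\label{thm:lottery}
Let $S$ be a choice function on a finite universe.
\begin{itemize}
\item[(i)] $S$ is set-rationalizable if and only if some comparison function lottery-rationalizes it.
\item[(ii)] $S$ is self-stable if and only if some smooth comparison function lottery-rationalizes it. This function can be taken to be a polynomial that is strictly concave in its first argument.
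\end{itemize}
\end{theorem}

\begin{proof}
We begin with the implications from right to left. Let $\phi$ lottery-rationalize $S$. If $S(A)\subseteq B\subseteq A$, the maximal lottery of $A$ lies in $\Delta(B)$ and is thus the maximal lottery of $B$. This gives $\ah$. If $S(A)=S(B)=X$, it follows that $A$, $X$, and $B$ have the same maximal lottery. For smooth $\phi$, this lottery is also maximal in $A\cup B$ by \eqref{eq:foc}. This gives $\gh$.

For the other implication of (i), assume $\ah$. Define a skew-symmetric matrix $L$ on the feasible sets by $L(X,Y)=1=-L(Y,X)$ if $X\ne Y$ and $X=S(X\cup Y)$, with all other entries zero. Let $u_X$ be the uniform lottery on $X$. Let $\Lambda(p)$ be the set of probability distributions $\lambda$ over feasible sets with $\sum_X\lambda(X)u_X=p$. This is a non-empty polytope, and we put
\[
\phi(p,p')=\max_{\lambda\in\Lambda(p)}\ \min_{\mu\in\Lambda(p')}\lambda\cdot L\mu.
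\]
The minimax theorem shows that $\phi$ is skew-symmetric. It is concave in $p$, because the inner minimum is concave in $\lambda$ and $\Lambda$ has a convex graph. It is continuous, because the non-empty solution sets of a linear system vary Lipschitz continuously, in Hausdorff distance, with its right-hand side \cite{Hof52}.

Let $X=S(A)$ and $p'\in\Delta(A)\setminus\{u_X\}$. Each $\mu\in\Lambda(p')$ is supported on subsets of $A$ and has $\mu(X)<1$. By $\ah$, we have $L(X,Y)=1$ for all feasible $Y\subseteq A$ other than $X$. Hence $\phi(u_X,p')\ge\min_{\mu\in\Lambda(p')}(1-\mu(X))>0$, and $u_X$ is the only maximal lottery in $A$.

For the other implication of (ii), let $M$ be the majority matrix of a bipartisan representation of $S$ with background $H$. For $\delta>0$, $x,y\in\RR^{U\cup H}$, and $p,p'\in\RR^U$, put
\begin{align*}
\Phi(x,y)&=x\cdot My-\delta\,x\cdot x+\delta\,y\cdot y,\\
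\phi_\delta(p,p')&=\max_{\lambda\in\RR^H_{\ge0}}\ \min_{\mu\in\RR^H_{\ge0}}\Phi\bigl((p,\lambda),(p',\mu)\bigr).
\end{align*}
The objective is quadratic, strongly concave in $\lambda$, and strongly convex in $\mu$. It therefore has a unique saddle point, which depends continuously on $(p,p')$. So $\phi_\delta$ is skew-symmetric and, by the envelope theorem, continuously differentiable. For $p'=p$, symmetry and uniqueness show that the saddle point has the form $(\lambda,\lambda)$, and
\begin{equation}\label{eq:grad}
\nabla\phi_\delta(p,p)=(Mx-2\delta x)|_U,\qquad\text{where }x=(p,\lambda).
\end{equation}
Moreover, $\phi_\delta(p,p')+\delta\,p\cdot p$ is concave in $p$, since $\Phi+\delta\,p\cdot p$ is jointly concave in $(p,\lambda)$.

Convolve $\phi_\delta$ with a kernel $\kappa(p)\kappa(p')$, where $\kappa$ is an infinitely differentiable probability density supported near the origin. The result is skew-symmetric, and all eigenvalues of its Hessian in $p$ are at most $-2\delta$. Approximate it by a polynomial $P$, uniformly on $[0,1]^U\times[0,1]^U$ together with its first and second derivatives. Let $\psi_\delta(p,p')=(P(p,p')-P(p',p))/2$. If both approximations are fine enough, $\psi_\delta$ is a comparison function that is strictly concave in $p$ and satisfies $\|\nabla\psi_\delta-\nabla\phi_\delta\|\le\delta$ on $\Delta(U)\times\Delta(U)$.

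Fix a feasible set $A$. By the minimax theorem, $\psi_\delta$ has a maximal lottery $p_\delta$ in $A$. It is unique: two maximal lotteries would have comparison value zero, and their midpoint would have positive value against each of them. Let $x_\delta=(p_\delta,\lambda_\delta)$ be as in \eqref{eq:grad}, and let $\Omega=\Delta(A)\times\RR^H_{\ge0}$. Condition \eqref{eq:foc} for $\psi_\delta$ and the first-order condition for $\lambda_\delta$ give $(y-x_\delta)\cdot(Mx_\delta-2\delta x_\delta)\le2\delta$ for all $y\in\Omega$. Equivalently,
\begin{equation}\label{eq:vi}
y\cdot Mx_\delta\le2\delta\,(1+x_\delta\cdot y-x_\delta\cdot x_\delta)\qquad\text{for all }y\in\Omega.
\end{equation}

Let $x_A$ be the lottery of Theorem~\ref{thm:LLL} for $A\cup H$, rescaled to lie in $\Omega$. This is possible because $S(A)\neq\emptyset$. Since $x_A\cdot Mx_\delta=-x_\delta\cdot Mx_A\ge0$, inequality \eqref{eq:vi} gives $x_\delta\cdot x_\delta\le1+x_\delta\cdot x_A$. Thus $x_\delta$ stays bounded as $\delta\to0$. By \eqref{eq:vi}, every accumulation point $x\in\Omega$ satisfies $y\cdot Mx\le0$ for all $y\in\Omega$. Hence $Mx\le0$ on $A\cup H$, and $x=x_A$ by uniqueness. We conclude that $x_\delta\to x_A$.

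For small $\delta$, the lottery $p_\delta$ is therefore positive on $S(A)$. Furthermore, $\nabla\psi_\delta(p_\delta,p_\delta)$ converges to $(Mx_A)|_U$, which by Theorem~\ref{thm:LLL} is zero on $S(A)$ and negative on $A\setminus S(A)$. By \eqref{eq:foc}, $p_\delta$ is supported on the alternatives of $A$ at which this gradient is largest. Its support thus equals $S(A)$ for all small $\delta$. As there are finitely many feasible sets, one $\delta$ works for all of them.
\end{proof}

\section{Concluding Remarks}

\begin{remark}[Number of voters]
By adding pairs of opposite orders, Theorem~\ref{thm:main} extends to every odd number of voters greater than three. It fails for fewer than three, where in case of ties the bipartisan set is understood as the union of the supports of all optimal strategies \cite{DL99}. With one or two voters, strict majority coincides with Pareto dominance. Each undominated alternative is then an optimal strategy, and each lottery that uses a dominated alternative is beaten by an undominated alternative. The bipartisan set is thus the Pareto set, and its minors satisfy Sen's $\alpha$. The bipartisan set of a majority cycle on three alternatives violates $\alpha$, although it is self-stable.
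\end{remark}

\begin{remark}[Majority margins]
In Theorem~\ref{thm:main}(iv), every pairwise vote is decided by two votes to one. The majority matrix therefore coincides with the matrix of majority margins. The same profile represents $S$ if the bipartisan set is replaced by the support of Fishburn's margin-based maximal lottery \cite{Fis84}.
\end{remark}

\begin{remark}[Infinite universes]\label{rem:infinite}
Let $U$ be infinite and let the feasible sets be its finite non-empty subsets, as allowed in \cite{BH11}. Each instance of $\ah$ or $\gh$ involves finitely many alternatives. Hence $S$ is self-stable if and only if its restriction to every finite subuniverse has a bipartisan representation with three voters. We do not claim that one representation serves the whole universe.
\end{remark}

\begin{remark}[Social choice functions]
Theorem~\ref{thm:main} applies to a self-stable social choice function one profile at a time. For example, the minimal covering set of any tournament, viewed as a choice function on its subtournaments, is a minor of the bipartisan set of three voters. The majority relation of these voters need not extend the given tournament, so there is no conflict with the characterization in \cite{Bra26}.
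\end{remark}

\begin{remark}[Open questions]
The constants in the exponents of Theorems~\ref{thm:main} and~\ref{thm:lower} do not match, and we do not know whether $2^{n+o(n)}$ background alternatives suffice for three voters. We also do not know whether the minimal covering set can take the place of the bipartisan set in Theorem~\ref{thm:main}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AM81} M.~A. Aizerman and A.~V. Malishevski. General theory of best variants choice: Some aspects. \emph{IEEE Transactions on Automatic Control}, 26:1030--1040, 1981.

\bibitem{BBG19} G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel, D.~Peters, and H.~G. Seedig. $k$-majority digraphs and the hardness of voting with a constant number of voters. \emph{Journal of Computer and System Sciences}, 105:130--157, 2019.

\bibitem{Bra26} F.~Brandt. The bipartisan set is the most discriminating stable tournament solution. arXiv:2612.25125, 2026.

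\bibitem{BBSS18} F.~Brandt, M.~Brill, H.~G. Seedig, and W.~Suksompong. On the structure of stable tournament solutions. \emph{Economic Theory}, 65:483--507, 2018.

\bibitem{BH11} F.~Brandt and P.~Harrenstein. Set-rationalizable choice and self-stability. \emph{Journal of Economic Theory}, 146:1721--1731, 2011. arXiv:0910.3580.

\bibitem{BG11} Y.~Brise and B.~G\"artner. Clarkson's algorithm for violator spaces. \emph{Computational Geometry}, 44:70--81, 2011.

\bibitem{CPS92} R.~W. Cottle, J.-S. Pang, and R.~E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.

\bibitem{Dut88} B.~Dutta. Covering sets and a new Condorcet choice correspondence. \emph{Journal of Economic Theory}, 44:63--80, 1988.

\bibitem{DL99} B.~Dutta and J.-F. Laslier. Comparison functions and choice correspondences. \emph{Social Choice and Welfare}, 16:513--532, 1999.

\bibitem{DKNS01} C.~Dwork, R.~Kumar, M.~Naor, and D.~Sivakumar. Rank aggregation methods for the web. In \emph{Proceedings of the 10th International Conference on World Wide Web}, pages 613--622, 2001.

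\bibitem{Fis84} P.~C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51:683--692, 1984.

\bibitem{FR95} D.~C. Fisher and J.~Ryan. Tournament games and positive tournaments. \emph{Journal of Graph Theory}, 19:217--236, 1995.

\bibitem{Hof52} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem{Joh01} R.~John. The concave nontransitive consumer. \emph{Journal of Global Optimization}, 20:297--308, 2001.

\bibitem{LLL93} G.~Laffond, J.-F. Laslier, and M.~Le~Breton. The bipartisan set of a tournament game. \emph{Games and Economic Behavior}, 5:182--201, 1993.

\bibitem{McG53} D.~C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21:608--610, 1953.

\bibitem{Sen71} A.~K. Sen. Choice functions and revealed preference. \emph{Review of Economic Studies}, 38:307--317, 1971.

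\bibitem{Sha74} W.~J. Shafer. The nontransitive consumer. \emph{Econometrica}, 42:913--919, 1974.

\bibitem{Ste59} R.~Stearns. The voting problem. \emph{American Mathematical Monthly}, 66:761--763, 1959.

\end{thebibliography}

\end{document}
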